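\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LF}{\mathrm{LF}}

\title{A Short Analysis of Laggard-First Synthesis for Two Random Strands under a Row Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In row-constrained DNA synthesis, a machine cycles through an alphabet of $q$ symbols, and no two strands of a row may grow in the same cycle. For two independent uniformly random strands of length $L$, Moav, Gabrys, and Yaakobi proved that the \emph{laggard-first (LF) policy} has expected completion time $(q+3)L/2+O_q(1)$, and that this is optimal up to $O_q(1)$ for online policies without look-ahead. We give a short, self-contained proof of both statements, with explicit bounds for all $q\geq2$ and $L\geq1$. Every online policy without look-ahead needs at least $(q+3)L/2$ cycles in expectation, and LF needs at most $9q^2$ more than this bound. The proof rests on two one-step identities, one for the elapsed time and one for the lead of one strand over the other. It uses neither renewal theory nor optional stopping.
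\end{abstract}

\section{Introduction}\label{sec:introduction}
Storing data in DNA~\cite{Church2012} requires writing many strands, and this step accounts for much of the cost~\cite{Lenz2020}. A typical synthesizer offers one nucleotide per cycle, in a fixed order, and attaches it to a chosen set of strands. The number of cycles is therefore a basic measure of efficiency.

On a dense array, neighboring sites interfere with each other. Moav, Gabrys, and Yaakobi~\cite{Moav2025,Moav2026} model this by letting only one strand of each row grow per cycle. When two strands of a row need the offered symbol, a policy must decide which of them waits. The main result of~\cite{Moav2026} settles this question for two independent uniformly random strands of length $L$, the periodic synthesis sequence over $q$ symbols, and policies without look-ahead. The laggard-first policy, which favors the shorter strand, takes $(q+3)L/2+O_q(1)$ cycles in expectation~\cite[Theorem~1]{Moav2026}, and no such policy saves more than $O_q(1)$ cycles~\cite[Theorem~4]{Moav2026}.

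The proof in~\cite{Moav2026} cuts the process at its ties. The resulting pieces contain a random, unbounded number of symbols. Most of the work goes into computing their means and controlling the piece in which synthesis ends.

In this paper we follow the process one synthesized symbol at a time. Each step uncovers one uniform symbol, which causes a tie with probability exactly $1/q$, and the loser of a tie is delayed by exactly $q$ cycles. On average, then, \emph{each step costs the strand without priority one cycle}. Adding the delays of the two strands gives the constant $(q+3)/2$. Subtracting them shows that laggard-first keeps the strands balanced. Both quantities are evaluated after the fixed number $2L$ of steps, so there is no overshoot to control. This recovers both theorems, with the explicit bounds in Table~\ref{tab:summary}.

Section~\ref{sec:definitions} describes the model and relates our argument to earlier ones. Section~\ref{sec:upper} analyzes laggard-first, and Section~\ref{sec:lower} deduces the matching lower bound. No result of~\cite{Moav2026} is used in the proofs.

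\begin{table*}[t]
\centering
\caption{Expected completion time of two independent uniform strands of length $L$ over $\Sigma_q$, under the periodic synthesis sequence.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Policy} & \textbf{Result of \cite{Moav2026}} & \textbf{This paper ($q\geq2$, $L\geq1$)} & \textbf{Proof}\\
\hline
Laggard-first & $\frac{q+3}{2}L+O_q(1)$ & between $\frac{q+3}{2}L$ and $\frac{q+3}{2}L+9q^2$ & Theorem~\ref{thm:LF}\\
\hline
Any online policy without look-ahead & $\geq\frac{q+3}{2}L-O_q(1)$ & $\geq\frac{q+3}{2}L$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table*}

\section{Definitions and Problem Statement}\label{sec:definitions}

\subsection{Definitions and Preliminaries}
Fix integers $q\geq2$ and $L\geq1$. Write $\Sigma_q\coloneqq\{0,\ldots,q-1\}$ and $[q]\coloneqq\{1,\ldots,q\}$, and let
$$\mu\coloneqq\frac{q+1}{2}$$
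be the mean of a uniform element of $[q]$.

Two strands $\bfx,\bfy\in\Sigma_q^L$ are synthesized from left to right. The first symbol of a strand that has not yet been synthesized is its \emph{pending symbol}. In \emph{slot} $t=1,2,\ldots$, the machine emits $(t-1)\bmod q$. A strand whose pending symbol is emitted may \emph{advance}, that is, synthesize this symbol. Under the row constraint, the \emph{action} in a slot is to advance $\bfx$, to advance $\bfy$, or to idle. A slot in which both strands are able to advance is a \emph{tie}, and the strand that advances \emph{wins} it.

A \emph{policy} $\Pi$ chooses the actions. Its \emph{completion time} $T_\Pi(\bfx,\bfy)$ is the slot in which the last symbol is synthesized, and $T_*(\bfx,\bfy)$ is the minimum of this time over all policies.

\begin{definition}\label{def:P0}
The class $\cP_0$ consists of the policies that idle only when neither strand can advance, and that choose the winner of a tie as a function of the actions in the earlier slots.
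\end{definition}

These are the policies without look-ahead of~\cite{Moav2026}. At a tie, the earlier actions determine the slot number, all synthesized symbols, and both pending symbols, so they carry all past information.

\begin{definition}[\cite{Moav2026}]\label{def:LF}
The \emph{laggard-first policy} $\LF\in\cP_0$ awards a tie to $\bfy$ if $\bfy$ has fewer synthesized symbols than $\bfx$, and to $\bfx$ otherwise.
\end{definition}

\subsection{Problem Statement}
We consider the following average-case question.

\begin{problem}\label{prob:main}
For independent uniformly distributed $\bfx,\bfy\in\Sigma_q^L$, determine $\E[T_{\LF}(\bfx,\bfy)]$ and $\min_{\Pi\in\cP_0}\E[T_\Pi(\bfx,\bfy)]$ up to an additive term that does not depend on $L$.
\end{problem}

\subsection{Previous Work}
Lenz et al.~\cite{Lenz2020} studied codes that shorten synthesis in the absence of a row constraint. There, one uniform strand takes $\mu$ slots per symbol on average. Batching and the choice of the synthesis sequence are treated in~\cite{Makarychev2020,Elishco2022}, and the row constraint originates in~\cite{Moav2025}.

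Problem~\ref{prob:main} was solved in~\cite{Moav2026}, and we know of no other proof. That proof consists of six claims and seven supporting lemmas. It finds the mean duration and progress between consecutive ties by optional stopping and by solving a system of recurrences. It then applies a renewal-reward estimate based on Lorden's inequality~\cite{Lorden1970}, and bounds the final imbalance through a drift condition and a decomposition into excursions. The same paper has results on look-ahead, offline schedules, and coding, which we do not revisit.

Several ideas below are borrowed. From~\cite{Moav2026} we keep the plan of treating total progress and imbalance separately, on infinite strands. That paper also relates the imbalance to the difference of the two waiting times and, for its binary look-ahead policy, bounds an exponential moment of the imbalance after a fixed number of advances. Deriving such moment bounds from a drift is a standard method, for which see Hajek~\cite{Hajek1982}. Our process is a variant, with a different rule at ties, of the leapfrog chain that Lagarias, Rains, and Vanderbei~\cite[Section~4]{Lagarias2001} used for the Kruskal count. They too exploit its constant collision probability. Our contribution is the pair of identities \eqref{eq:sum} and \eqref{eq:difference}, whose increments are bounded and have explicit means at every step. They make the analysis of the intervals between ties unnecessary.

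\section{Upper Bound on Expected Synthesis Time}\label{sec:upper}
Throughout this section, $\bfx$ and $\bfy$ are independent and uniform. We first describe one step of an arbitrary policy $\Pi\in\cP_0$, and then turn to LF.

\subsection{From One Advance to the Next}
Pad both strands with infinitely many independent uniform symbols. Run $\Pi$ until one strand has $L$ synthesized symbols, and use the LF rule from then on. For $\Pi=\LF$, this is simply LF on infinite strands.

The strand that makes the $n$-th advance of this process is the \emph{mover} at step $n$. We use the following notation.
\begin{itemize}
\item $t_n$ is the slot of the $n$-th advance.
\item $s_n$ is $+1$ if the mover is $\bfx$, and $-1$ if it is $\bfy$.
\item $d_n\coloneqq s_1+\cdots+s_n$ is the \emph{imbalance}.
\item $u_n,w_n\in[q]$ are the \emph{waiting times} after slot $t_n$. The new pending symbol of the mover is next emitted in slot $t_n+u_n$, and the pending symbol of the other strand in slot $t_n+w_n$.
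\end{itemize}
At step $0$ we set $t_0=d_0=0$ and regard $\bfx$ as the mover. Thus $s_0=1$, $u_0=x_1+1$, and $w_0=y_1+1$.

\begin{example}
Take $q=L=3$, $\bfx=(0,1,0)$, and $\bfy=(0,2,1)$. Under LF, $\bfx$ advances in slots $1,2,7$ and $\bfy$ in slots $4,6,8$. The first steps are as follows.
$$\begin{array}{c|ccccc}
n&0&1&2&3&4\\ \hline
t_n&0&1&2&4&6\\
s_n&+1&+1&+1&-1&-1\\
(u_n,w_n)&(1,1)&(1,3)&(2,2)&(2,3)&(2,1)
\end{array}$$
The two columns with $u_n=w_n$ lead to the ties in slots $1$ and $4$.
\end{example}

If $u_n<w_n$, the mover advances again, and if $u_n>w_n$, the other strand advances. In both cases, the strand that does not advance has $|u_n-w_n|$ slots left to wait. If $u_n=w_n$, there is a tie, and its loser has $q$ slots left to wait. With $I_n\coloneqq\mathbf{1}\{u_n=w_n\}$, this reads
\begin{align}
t_{n+1}&=t_n+\min\{u_n,w_n\},\label{eq:t}\\
w_{n+1}&=|u_n-w_n|+qI_n,\label{eq:w}\\
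s_{n+1}w_{n+1}&=s_n(w_n-u_n)+qs_{n+1}I_n.\label{eq:sw}
\end{align}
Let $\cF_n$ be the information consisting of $w_n$ and the actions in slots $1,\ldots,t_n$. It determines $t_n$, $s_n$, and $d_n$.

\begin{lemma}\label{lem:fresh}
Given $\cF_n$, the waiting time $u_n$ is uniform on $[q]$. In particular,
$$\E[u_n\mid\cF_n]=\mu,\qquad \E[qI_n\mid\cF_n]=1.$$
\end{lemma}
\begin{IEEEproof}
A value of $\cF_n$ specifies the symbols in $n+1$ positions, namely the $n$ synthesized symbols and the pending symbol of the non-mover. Conversely, all pairs of strands with these symbols give the same value, because no other symbol affects the actions up to slot $t_n$. Conditioning on $\cF_n$ therefore leaves the new pending symbol of the mover uniform. Its $q$ values correspond bijectively to the $q$ values of $u_n$.
\end{IEEEproof}

\subsection{The Laggard-First Policy}
The following is~\cite[Theorem~1]{Moav2026} with an explicit error term.

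\begin{theorem}\label{thm:LF}
For all $q\geq2$ and $L\geq1$, independent uniform strands $\bfx,\bfy\in\Sigma_q^L$ satisfy
$$\frac{q+3}{2}L\leq\E[T_{\LF}(\bfx,\bfy)]\leq\frac{q+3}{2}L+9q^2.$$
The upper bound also holds for $\E[T_*(\bfx,\bfy)]$.
\end{theorem}

The theorem follows from three claims, the first two of which hold for all of $\cP_0$. We begin by reducing the completion time to the state at step $2L$.

\begin{claim}\label{claim:finish}
For every $\Pi\in\cP_0$,
$$t_{2L}\leq T_\Pi(\bfx,\bfy)\leq t_{2L}+\frac q2|d_{2L}|.$$
\end{claim}
\begin{IEEEproof}
The padded and the original processes agree until one strand has $L$ symbols. The other strand then wins every tie until it too has $L$ symbols. It thus advances whenever its pending symbol is emitted, just as in the original process. Hence $T_\Pi(\bfx,\bfy)$ is the first slot by which both padded strands have at least $L$ symbols. This requires at least $2L$ advances. After exactly $2L$ advances, the strands have $L\pm|d_{2L}|/2$ symbols, and each symbol that the shorter one lacks takes at most $q$ further slots.
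\end{IEEEproof}

To find $\E[t_n]$, we track $2t_n+w_n$. This is the sum of the slot just used by the mover and the slot awaited by the other strand.

\begin{claim}\label{claim:time}
For every $\Pi\in\cP_0$ and $n\geq0$,
$$\frac{q+3}{4}n\leq\E[t_n]\leq\frac{q+3}{4}n+\frac{q-1}{4}.$$
\end{claim}
\begin{IEEEproof}
Since $2\min\{u,w\}+|u-w|=u+w$, equations \eqref{eq:t} and \eqref{eq:w} give
\begin{equation}\label{eq:sum}
(2t_{n+1}+w_{n+1})-(2t_n+w_n)=u_n+qI_n.
\end{equation}
By Lemma~\ref{lem:fresh}, the right-hand side has mean $\mu+1=(q+3)/2$. Summing over the steps and using $\E[w_0]=\mu$, we get
$$\E[t_n]=\frac{q+3}{4}n+\frac{\mu-\E[w_n]}{2}.$$
The upper bound follows from $w_n\geq1$. For the lower bound, note that $\frac1q\sum_{u=1}^q|u-w|$ is convex in $w$ and equals $\mu-1$ at $w=1$ and at $w=q$. So \eqref{eq:w} and Lemma~\ref{lem:fresh} give $\E[w_n]\leq\mu$ for all $n$.
\end{IEEEproof}

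For the imbalance, we measure the lead of $\bfx$ over $\bfy$ in slots rather than in symbols. A symbol is worth $\mu$ slots, and the non-mover has to wait $w_n$ slots instead of the average $\mu$. This suggests the definition
$$z_n\coloneqq\mu d_n+s_n(w_n-\mu).$$
The next proof shows that, in expectation, every step moves $z_n$ by exactly one slot in favor of the strand with priority.

\begin{claim}\label{claim:balance}
Under LF, $\E[|d_n|]\leq17q$ for every $n\geq0$.
\end{claim}
\begin{IEEEproof}
Let $\sigma_n\coloneqq-1$ if $d_n>0$ and $\sigma_n\coloneqq+1$ otherwise. Then $\sigma_n$ is determined by $\cF_n$, and under LF we have $s_{n+1}=\sigma_n$ whenever $I_n=1$. Since $w_n\in[q]$ and $\sigma_nd_n\leq0$,
\begin{equation}\label{eq:close}
|z_n-\mu d_n|\leq q/2,\qquad \sigma_nz_n\leq q/2.
\end{equation}
From $d_{n+1}=d_n+s_{n+1}$ we get $z_{n+1}=\mu d_n+s_{n+1}w_{n+1}$. Hence, by \eqref{eq:sw},
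\begin{equation}\label{eq:difference}
\Delta_n\coloneqq z_{n+1}-z_n=s_n(\mu-u_n)+q\sigma_nI_n.
\end{equation}
Thus $|\Delta_n|\leq3q/2$, and $\E[\sigma_n\Delta_n\mid\cF_n]=1$ by Lemma~\ref{lem:fresh}.

Put $\theta\coloneqq1/(5q^2)$, so that $(\theta\Delta_n)^2\leq\theta/2<1$. As $e^h\leq1+h+h^2$ for $|h|\leq1$,
$$\E[e^{\pm\theta\sigma_n\Delta_n}\mid\cF_n]\leq1\pm\theta+\theta/2.$$
Let $V(z)\coloneqq e^{\theta z}+e^{-\theta z}$. This function is even, so $V(z_{n+1})=V(\sigma_nz_n+\sigma_n\Delta_n)$, and
\begin{align*}
\E[V(z_{n+1})\mid\cF_n]
&\leq\bigl(1+\tfrac{3\theta}{2}\bigr)e^{\theta\sigma_nz_n}+\bigl(1-\tfrac{\theta}{2}\bigr)e^{-\theta\sigma_nz_n}\\
&=\bigl(1-\tfrac{\theta}{2}\bigr)V(z_n)+2\theta e^{\theta\sigma_nz_n}\\
&\leq\bigl(1-\tfrac{\theta}{2}\bigr)V(z_n)+\tfrac{\theta}{2}\cdot5.
\end{align*}
The last step uses \eqref{eq:close} and $e^{\theta q/2}\leq e^{1/20}<5/4$. Also $|z_0|\leq q/2$, so $V(z_0)\leq5$. By induction, $\E[V(z_n)]\leq5$ for all $n$. Since $e^{\theta|z|}\leq V(z)$, Jensen's inequality yields
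$$\E[|z_n|]\leq\theta^{-1}\ln5<8.1q^2.$$
Finally, \eqref{eq:close} and $\mu>q/2$ give $\E[|d_n|]\leq16.2q+1\leq17q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:LF}]
Apply the claims with $n=2L$. Claims~\ref{claim:finish} and~\ref{claim:time} give $\E[T_{\LF}(\bfx,\bfy)]\geq(q+3)L/2$. Together with Claim~\ref{claim:balance}, they also give
\begin{align*}
\E[T_{\LF}(\bfx,\bfy)]&\leq\frac{q+3}{2}L+\frac{q-1}{4}+\frac{17q^2}{2}\\
&\leq\frac{q+3}{2}L+9q^2.
\end{align*}
The last assertion holds because $T_*(\bfx,\bfy)\leq T_{\LF}(\bfx,\bfy)$.
\end{IEEEproof}

\section{Lower Bound on Expected Synthesis Time}\label{sec:lower}
For $\cP_0$, the lower bound of~\cite[Theorem~4]{Moav2026} is already contained in Claims~\ref{claim:finish} and~\ref{claim:time}. We state it for a somewhat larger class. Call a policy \emph{online without look-ahead} if each action depends only on the earlier actions, the current pending symbols, and random choices independent of the strands. Such a policy may idle even when a strand could advance.

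\begin{theorem}\label{thm:lower}
Let $q\geq2$ and $L\geq1$, and let $\bfx,\bfy\in\Sigma_q^L$ be independent and uniform. Every online policy $\Pi$ without look-ahead, and in particular every $\Pi\in\cP_0$, satisfies
$$\E[T_\Pi(\bfx,\bfy)]\geq\frac{q+3}{2}L\geq\E[T_{\LF}(\bfx,\bfy)]-9q^2.$$
\end{theorem}
\begin{IEEEproof}
The second inequality is part of Theorem~\ref{thm:LF}. For $\Pi\in\cP_0$, Claims~\ref{claim:finish} and~\ref{claim:time} give
$$\E[T_\Pi(\bfx,\bfy)]\geq\E[t_{2L}]\geq\frac{q+3}{2}L.$$

For a general $\Pi$, condition on its random choices, so that it becomes deterministic. Let $\Pi'$ be the policy that advances whenever possible and awards a tie to the strand that $\Pi$ advances in the same slot, or to $\bfx$ if there is none. By induction on the slots, $\Pi'$ is never behind $\Pi$ on either strand. Indeed, if the two are level on a strand and $\Pi$ advances it, then this strand can advance under $\Pi'$ and wins any tie.

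It follows that $T_{\Pi'}\leq T_\Pi$. It also follows that every symbol read by $\Pi$ is synthesized or pending under $\Pi'$. At a tie of $\Pi'$, these symbols, and hence the action of $\Pi$, are determined by the earlier actions of $\Pi'$. So $\Pi'\in\cP_0$, and the first case applies.
\end{IEEEproof}

\end{document}
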